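# The exact error of the complete data approximation to the information matrix of finite mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** When $m$ observations share one unobserved subpopulation, the Fisher information matrix (FIM) of a finite mixture can be approximated by the complete data FIM. For exponential families, Raim et al. (Ann Inst Stat Math 69:333–364, 2017) bounded the error with an unspecified exponential rate. We determine the error matrix itself, up to a factor $1+o(1)$ in the positive semidefinite order, for general families with a common support and a second moment condition. It is an explicit sum over the edges of the minimum spanning trees of the subpopulations, with Chernoff information as edge length. For exponential families we also give matching upper and lower bounds on the relative error, valid for every $m$ and arbitrarily close subpopulations. Finally, assuming only finite Fisher information, we find a necessary and sufficient condition for the error to vanish. The condition can fail, and the error can diverge.

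**Keywords** Fisher information · Missing information · Clustered sampling · Chernoff information · Minimum spanning tree

## 1 Introduction

This paper concerns the error made when the FIM $\mathcal I_m$ of a finite mixture is replaced by the complete data FIM $\widetilde{\mathcal I}_m$. Here $m$ is the number of observations known to come from the same subpopulation. The complete data matrix is block diagonal and easy to invert, which makes it attractive for scoring iterations and standard errors.

The approximation goes back to Blischke (1962) for binomial mixtures and Morel and Nagaraj (1993) for multinomial mixtures. Our starting point is Theorem 2 of Raim et al. (2017), which treats exponential families. For some $\epsilon>0$, it bounds the diagonal elements of $M_m=\widetilde{\mathcal I}_m-\mathcal I_m$ by $O(m^2e^{-m\epsilon/2})$ for subpopulation parameters and by $O(e^{-m\epsilon})$ for mixing proportions. That paper leaves open how far the convergence extends beyond exponential families.

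We improve this theorem in three ways.

1. Theorem 1 gives an explicit matrix $L_m$ such that $v^TM_mv=(1+o(1))\,v^TL_mv$ uniformly in $v$. No exponential form is required, and discrete distributions are included. For exponential families, the block of subpopulation $i$ has exact order $m^{3/2}e^{-mC_i}$, where $C_i$ is the Chernoff information to its nearest neighbor. This exponent is at least twice any that the earlier theorem can give.
2. Theorem 2 shows that the relative error in an exponential family has order $(1+mC_*)^{1/2}e^{-mC_*}$, where $C_*=\min_iC_i$. This holds uniformly in $m$ and on compact parameter sets, even as subpopulations merge.
3. Theorem 3 characterizes the convergence $M_m\to0$ among all mixtures with finite Fisher information. Theorem 4 finds the exponent when the moment condition of Theorem 1 is dropped.

The proofs begin with the change of measure of Chernoff (1952) and Bahadur and Ranga Rao (1960). The corresponding results for scalar risks are known. See Efron and Truax (1968) and Leang and Johnson (1997) for the Bayes error, and Kanaya and Han (1995) for the posterior entropy. Alvarado et al. (2014) give exact constants for the posterior entropy and mean squared error in Gaussian noise. Those risks depend only on the closest pairs of subpopulations. The matrix $M_m$ has several exponential scales, so we must also handle distant pairs, between which other subpopulations may lie. The resulting hierarchy resembles that of small eigenvalues in metastability (Bovier et al. 2005).

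Several authors have obtained related bounds. Ma et al. (2000) and Ma and Xu (2005) bound the local rate of the EM algorithm in terms of the overlap of the subpopulations. For normal mixtures, Cortés Oyarce and Petrache (2026, Theorem E) show that the missing information and its derivatives are exponentially small in the squared separation of the means. Wei and Nguyen (2022) prove inverse bounds for mixtures of product distributions whose scaling in $m$ agrees with $\widetilde{\mathcal I}_m$. To our knowledge, neither an asymptotic equivalent of $M_m$ nor an explicit criterion for its convergence in general families has been given.

Section 2 sets up the model and defines $L_m$. Section 3 derives the exact rates, and Sect. 4 removes the moment condition. Section 5 compares the error with the misclassification probability. Examples and conclusions follow in Sects. 6 and 7, and the longer technical arguments are in the Appendix.

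## 2 Problem formulation

Let $f_i(x\mid\phi)$, $i=1,\dots,s$, with $s\ge2$, be densities with respect to a $\sigma$-finite measure, where $\phi$ ranges over an open Euclidean set. They may come from different families and may share parameters. A label $Z$ equals $i$ with probability $\pi_i>0$. Given $Z=i$, the observations $X_1,\dots,X_m$ are independent with density $f_i$, law $P_i$ and expectation $E_i$. The parameter is $\theta=(\phi,\pi_1,\dots,\pi_{s-1})$.

At the value of $\theta$ considered, we assume throughout that the $P_i$ are distinct and that $f_i(x\mid\cdot)$ is differentiable for each $x$. We also assume that the scores $u_i=\nabla_\phi\log f_i$, taken as zero where $f_i=0$, satisfy $E_iu_i=0$ and $E_i|u_i|^2<\infty$.

Write $x^{\otimes2}=xx^T$ and $g^{(m)}=\sum_{n=1}^mg(X_n)$. The symbol $\pi$ without a subscript is the usual constant. Constants implied by $\lesssim$ and $\asymp$ are free of $m$, and $\preceq$ is the positive semidefinite order. For positive semidefinite matrices, $A_m\simeq A_m'$ means
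$$(1-\epsilon_m)A_m'\preceq A_m\preceq(1+\epsilon_m)A_m'\quad\text{for some }\epsilon_m\to0 .$$

Put $F_i=\prod_nf_i(x_n)$, $p_i=\pi_iF_i$ and $p=\sum_ip_i$. On $Z=i$ the complete data score is $S_i=(u_i^{(m)},b_i)$, where $b_i=\mathbf e_i/\pi_i$ for $i<s$ and $b_s=-\mathbf 1/\pi_s$. The observed score is $\bar S=\sum_ip_iS_i/p$. Thus
$$\mathcal I_m=\int p\,\bar S^{\otimes2},\qquad
\widetilde{\mathcal I}_m=\sum_i\int p_iS_i^{\otimes2}=\mathrm{Blockdiag}\Big(m\sum_i\pi_iE_iu_i^{\otimes2},\ \sum_i\pi_ib_i^{\otimes2}\Big).$$
When $\widetilde{\mathcal I}_m$ is nonsingular, let $\rho_m$ be the largest eigenvalue of $\widetilde{\mathcal I}_m^{-1}M_m$. It measures the relative error, and is the largest fraction of missing information in the sense of Dempster et al. (1977). Note that
$$S_j-S_i=d_{ij}+h_{ij}^{(m)},\qquad d_{ij}=(0,b_j-b_i)\ne0,\qquad h_{ij}=(u_j-u_i,0).$$

Let $\ell_{ij}=\log(f_j/f_i)$. Our first condition is the following.

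**(S)** The laws $P_1,\dots,P_s$ are mutually absolutely continuous.

Under (S), the function $\Lambda_{ij}(t)=\log E_ie^{t\ell_{ij}}$ is continuous and strictly convex on $[0,1]$ and vanishes at both ends. Let $a_{ij}\in(0,1)$ be its minimizer. The Chernoff information is $C_{ij}=C_{ji}=-\Lambda_{ij}(a_{ij})>0$. Put $C_i=\min_{j\ne i}C_{ij}$ and $C_*=\min_iC_i$.

Let $Q_{ij}=Q_{ji}$ have density $e^{C_{ij}}f_i^{1-a_{ij}}f_j^{a_{ij}}$. Under $Q_{ij}$, the variable $\ell_{ij}$ has mean zero, variance $\sigma_{ij}^2>0$ and moments of all orders. Our second condition is the following.

**(T)** $E_{Q_{ij}}|u_j-u_i|^2<\infty$ for all $i\ne j$.

By Hölder's inequality, (T) holds whenever each $u_i$ has moments of all orders under $P_i$. It is exactly the condition needed to define the matrices below.

Fix a pair $i\neq j$ and drop its subscripts. Regress $h$ on $\ell$ under $Q$:
$$h=\bar h+\beta\ell+z,\qquad \bar h=E_Qh,\qquad\beta=E_Q(h\ell)/\sigma^2,\qquad V=E_Qz^{\otimes2}.$$
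Let $\kappa=\log(\pi_j/\pi_i)$ and $w(y)=e^{(1-a)y}/(1+e^y)$.

Call $\ell$ *lattice* if it lies almost surely in a set $\ell_0+\delta\mathbb Z$, and take $\delta>0$ maximal. In that case let $\lambda_m$ be $\delta$ times counting measure on $\kappa+m\ell_0+\delta\mathbb Z$. Otherwise let $\lambda_m$ be Lebesgue measure. Put $B=\int w\,d\lambda_m$, and let $\bar y$ and $\tau^2$ be the mean and variance of the distribution $w\,d\lambda_m/B$.

In the nonlattice case, Euler's beta integral and its derivatives in $a$ give
$$B=\tau=\pi/\sin(\pi a),\qquad\bar y=\pi\cot(\pi a).$$
In the lattice case these quantities are continuous periodic functions of $\kappa+m\ell_0$. In both cases, therefore, $B\asymp1$, $\tau\asymp1$ and $\bar y=O(1)$. Define
$$\omega_{ij}=\frac{\pi_i^{1-a}\pi_j^aB\,e^{-mC}}{\sigma\sqrt{2\pi m}},\qquad\gamma=d+m\bar h+(\bar y-\kappa)\beta,\qquad
L_{ij}=\omega_{ij}\big(\gamma^{\otimes2}+\tau^2\beta^{\otimes2}+mV\big).\tag{1}$$
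The matrix $L_{ij}$ is unchanged when $i$ and $j$ are exchanged.

Call $\{i,j\}$ *essential* if no path from $i$ to $j$ in $\{1,\dots,s\}$ has Chernoff information strictly below $C_{ij}$ on every edge. The essential pairs are the edges that occur in some minimum spanning tree for the lengths $C_{ij}$. If the lengths are distinct, there are $s-1$ such pairs. Finally, set
$$L_m=\sum_{\{i,j\}\text{ essential}}L_{ij}.\tag{2}$$

## 3 Exact rate of convergence of approximate information matrix

The proof has three steps. We split $M_m$ into terms for pairs, evaluate the terms of essential pairs, and show that the remaining terms are negligible in every direction. With the convention $0/0=0$, define
$$K_{ij}^*=\int\frac{p_ip_j}{p}(S_j-S_i)^{\otimes2},\qquad K_{ij}=\int\frac{p_ip_j}{p_i+p_j}(S_j-S_i)^{\otimes2}.$$
The identity in the first lemma is a form of the missing information principle (Orchard and Woodbury 1972). The lemma requires neither (S) nor (T).

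**Lemma 1** *We have $M_m=\sum_{i<j}K^*_{ij}\preceq\sum_{i<j}K_{ij}$, and $K_{ij}\preceq M_m$ for each pair.*

*Proof* The two usual expressions for a variance give
$$M_m=\int\sum_ip_i(S_i-\bar S)^{\otimes2}=\sum_{i<j}K_{ij}^*,$$
and clearly $K^*_{ij}\preceq K_{ij}$. For the last claim, use
$$\frac{p_ip_j}{p_i+p_j}(x_j-x_i)^2=\min_c\{p_i(x_i-c)^2+p_j(x_j-c)^2\}$$
with $x_i=v^TS_i$, and bound the minimum by taking $c=v^T\bar S$. □

The next lemma shows that no third subpopulation competes with an essential pair.

**Lemma 2** *Assume (S), let $\{i,j\}$ be essential, and put $R=\sum_{r\ne i,j}p_r/p$. If $X_1,\dots,X_m$ are drawn independently from $Q=Q_{ij}$, then $E_QR=O(e^{-cm})$ for some $c>0$.*

*Proof* Fix $r\ne i,j$ and write $a=a_{ij}$, $a'=a_{ir}$. For $0<t\le1-a$, Hölder's inequality gives
$$E_Qe^{t\ell_{ir}}=e^{C_{ij}}\int f_i^{1-a-t}f_j^af_r^t<\infty .$$
Hence $E_Q\ell_{ir}$ exists in $[-\infty,\infty)$. Suppose that it is nonnegative. By Jensen's inequality,
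$$e^{-C_{ir}}=E_ie^{a'\ell_{ir}}=e^{-C_{ij}}E_Qe^{a'\ell_{ir}-a\ell_{ij}}\ge e^{-C_{ij}} .$$
Equality would force $a'\ell_{ir}=a\ell_{ij}$ almost surely. The strictly convex function $t\mapsto E_ie^{t\ell_{ij}}$ would then equal one at $0$, $1$ and $a/a'$. This gives $a=a'$ and $P_r=P_j$, which is excluded. Therefore $C_{ir}<C_{ij}$.

Since $E_Q\ell_{jr}=E_Q\ell_{ir}$, exchanging $i$ and $j$ also gives $C_{jr}<C_{ij}$. The path $i,r,j$ now contradicts essentiality. We conclude that $E_Q\ell_{ir}<0$.

By monotone convergence, $(E_Qe^{t\ell_{ir}}-1)/t$ decreases to $E_Q\ell_{ir}$ as $t\downarrow0$. So $E_Qe^{t\ell_{ir}}<1$ for some $t\in(0,1)$. As $p_r/p\le(p_r/p_i)^t$, we obtain
$$E_Q(p_r/p)\le(\pi_r/\pi_i)^t(E_Qe^{t\ell_{ir}})^m .$$
Summing over $r$ proves the lemma. □

**Proposition 1** *Under (S) and (T), $K_{ij}\simeq L_{ij}$ for every pair, and $K_{ij}^*\simeq L_{ij}$ for every essential pair.*

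*Proof* Let $Y=\log(p_j/p_i)=\kappa+\ell^{(m)}$. The identity $p_ip_j/(p_i+p_j)=p_i^{1-a}p_j^aw(Y)$ gives
$$K_{ij}=\pi_i^{1-a}\pi_j^ae^{-mC}E_Q\big[w(Y)(S_j-S_i)^{\otimes2}\big].\tag{3}$$
Write $z=W\zeta$, where $WW^T=V$ and $\zeta$ has identity covariance and is orthogonal to $1$ and $\ell$ in $L^2(Q)$. If $V=0$, omit $\zeta$. Then $S_j-S_i=J\xi$, where
$$J=\big(\gamma,\ \tau\beta,\ \sqrt m\,W\big),\qquad\xi=\big(1,\ (Y-\bar y)/\tau,\ m^{-1/2}\zeta^{(m)}\big).$$
Apply Lemma 4 of the Appendix to the Schwartz functions $w$, $yw$ and $y^2w$ and to linear combinations of the coordinates of $\zeta$. This gives
$$\frac{\sigma\sqrt{2\pi m}}{B}\,E_Q\big[w(Y)\xi^{\otimes2}\big]\to I.\tag{4}$$
The left side thus lies between $(1\pm\epsilon_m)I$. Multiplying by $J$ and $J^T$ preserves these inequalities, and $L_{ij}=\omega_{ij}JJ^T$. This proves the first claim.

The matrix $K^*_{ij}$ is given by (3) with an extra factor $1-R$ inside the expectation. For an essential pair it therefore suffices to prove
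$$\sqrt m\,E_Q[w(Y)R|\xi|^2]\to0 .$$
The first two coordinates of $\xi$ are covered by Lemma 2, because $(1+y^2)w(y)$ is bounded.

Given $\epsilon>0$, split a coordinate of $\zeta$ as $g_1+g_2$. Here $g_1$ is a truncation of that coordinate, minus the projection of the truncation on the span of $1$ and $\ell$. Both parts are orthogonal to $1$ and $\ell$, and $E_Qg_1^4<\infty$. A high enough truncation level makes $E_Qg_2^2<\epsilon$. Since $w\le1$ and $R\le1$,
$$\sqrt m\,E_Q\big[w(Y)R\,(g_1^{(m)})^2/m\big]\le\sqrt m\,(E_QR)^{1/2}\big\{E_Q(g_1^{(m)})^4/m^2\big\}^{1/2}\to0 .$$
By Lemma 4, the upper limit of $\sqrt m\,E_Q[w(Y)(g_2^{(m)})^2/m]$ is at most a fixed multiple of $\epsilon$. Let $\epsilon\downarrow0$. □

We can now prove the main result.

**Theorem 1** *Under (S) and (T),*
$$\widetilde{\mathcal I}_m-\mathcal I_m\simeq L_m,$$
*where $L_m$ is given by (1) and (2).*

*Proof* Let $\mathcal V$ be the span of $1$ and the coordinates of $u_1,\dots,u_s$, modulo $P_1$-null sets. Fix any norm $\|\cdot\|$ on this finite-dimensional space. For a vector $v$, define
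$$D_{ij}=v^T(d_{ij}/m+h_{ij})\in\mathcal V .$$
These functions add along paths: $D_{ir}=D_{ij}+D_{jr}$.

For one pair, put $x_0=v^T(d/m+\bar h)$, $x_1=v^T\beta$ and $x_2=v^TVv$. Then
$$E_QD_{ij}^2=x_0^2+\sigma^2x_1^2+x_2,$$
while
$$v^TL_{ij}v/\omega_{ij}=\{mx_0+(\bar y-\kappa)x_1\}^2+\tau^2x_1^2+mx_2\asymp m^2x_0^2+x_1^2+mx_2 .$$
By (S) and (T), the $L^2(Q)$ norm is a norm on the span of $1$ and the coordinates of $h_{ij}$. It is therefore equivalent to $\|\cdot\|$ there. Uniformly in $v$, we obtain
$$m^{-1/2}e^{-mC_{ij}}\|D_{ij}\|^2\lesssim v^TL_{ij}v\lesssim m^{3/2}e^{-mC_{ij}}\|D_{ij}\|^2.\tag{5}$$

Suppose $\{i,j\}$ is not essential. Then $i$ and $j$ are joined by a path of strictly shorter edges. Replacing its inessential edges in the same way, finitely many times, gives a path of essential edges $e$ with $C_e\le C_{ij}-c$ for some $c>0$. By additivity, $\|D_{ij}\|^2\lesssim\sum_e\|D_e\|^2$. Hence (5) yields
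$$L_{ij}\preceq O(m^2e^{-cm})L_m .$$
Since $K_{ij}^*\preceq K_{ij}\simeq L_{ij}$, the inessential terms in Lemma 1 sum to at most $o(1)L_m$. By Proposition 1, the essential terms sum to a matrix equivalent to $L_m$. □

Because the error in Theorem 1 is relative in every direction, the result passes to the quantities used in inference.

**Corollary 1** *Assume (S) and (T).*

(a) *Each diagonal element and each ordered eigenvalue of $M_m$ is $1+o(1)$ times its counterpart for $L_m$.*

(b) *For any differentiable reparameterization or submodel with Jacobian $J$, the error is equivalent to $J^TL_mJ$.*

(c) *If $\widetilde{\mathcal I}_1$ is nonsingular, then $\mathcal I_m$ is nonsingular for large $m$, and*
$$\mathcal I_m^{-1}-\widetilde{\mathcal I}_m^{-1}\simeq\widetilde{\mathcal I}_m^{-1}L_m\widetilde{\mathcal I}_m^{-1}.$$

*Proof* Parts (a) and (b) follow from the definition of $\simeq$ and the Courant–Fischer theorem. For (c), let $A=\widetilde{\mathcal I}_m^{-1/2}M_m\widetilde{\mathcal I}_m^{-1/2}$. Then $A\to0$, since $\widetilde{\mathcal I}_m\succeq\widetilde{\mathcal I}_1$ and $M_m\to0$. For large $m$,
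$$A\preceq(I-A)^{-1}-I\preceq A/(1-\rho_m).$$
Multiply on both sides by $\widetilde{\mathcal I}_m^{-1/2}$ and apply Theorem 1. □

We now return to the setting of Raim et al. (2017). Let $f_i=\exp\{\eta_i^TU-\psi(\eta_i)\}$ belong to a full rank exponential family with open convex parameter set $\Xi\subseteq\mathbb R^k$, and let $\phi=(\eta_1,\dots,\eta_s)$. By sufficiency, the information matrices of the sample equal those of $U^{(m)}$.

The law $Q_{ij}$ is the member of the family with parameter $\eta_{ij}=(1-a_{ij})\eta_i+a_{ij}\eta_j$, so (S) and (T) always hold. Put $\mu_i=\psi'(\eta_i)$, $\mu_{ij}=\psi'(\eta_{ij})$, $\Sigma_{ij}=\psi''(\eta_{ij})$ and $c_{ij}=\Sigma_{ij}(\eta_j-\eta_i)/\sigma_{ij}^2$.

**Corollary 2** *For an exponential family finite mixture, the following hold.*

(a) *The diagonal block of $M_m$ for $\eta_i$ is equivalent to*
$$\sum_{j:\,C_{ij}=C_i}\omega_{ij}\Big[\{m(\mu_{ij}-\mu_i)+(\bar y_{ij}-\kappa_{ij})c_{ij}\}^{\otimes2}+\tau_{ij}^2c_{ij}^{\otimes2}+m\big(\Sigma_{ij}-\sigma_{ij}^2c_{ij}^{\otimes2}\big)\Big].$$
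*Its norm has exact order $m^{3/2}e^{-mC_i}$.*

(b) *The block for the proportions is equivalent to $\sum\omega_{ij}(b_j-b_i)^{\otimes2}$, summed over essential pairs. Its $r$th diagonal element has exact order $m^{-1/2}e^{-m\min(C_r,C_s)}$.*

(c) *For every $m$, the kernel of $M_m$ has dimension $k$. Let $C_{(1)}\le\dots\le C_{(s-1)}$ be the edge lengths of a minimum spanning tree. In decreasing order, the positive eigenvalues form $s-1$ groups of size $k+1$. Those in group $n$ equal $\exp\{-mC_{(n)}+O(\log m)\}$.*

*Proof* (a) The $\eta_i$ block of $h_{ij}$ is $-(U-\mu_i)$. The bracket is therefore the $\eta_i$ block of $L_{ij}/\omega_{ij}$, and pairs not containing $i$ contribute nothing. The bracket is $O(m^2)$ and dominates $\min(1,\tau_{ij}^2/\sigma_{ij}^2)\Sigma_{ij}$. Pairs with $C_{ij}=C_i$ are essential, and the other pairs are negligible in comparison. The order follows because $\psi'$ is injective, so that $\mu_{ij}\ne\mu_i$.

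(b) The formula is the proportions block of (2). The $r$th coordinate of $b_j-b_i$ is nonzero exactly when $\{i,j\}$ meets $\{r,s\}$.

(c) Let $\mathcal T$ be the tree and write $v=(v_1,\dots,v_s,v_\pi)$. Here $\mathcal V$ is the space of affine functions of $U$ and has dimension $k+1$. Consider the linear map
$$v\mapsto\big(v_1,(D_e)_{e\in\mathcal T}\big)\in\mathbb R^k\times\mathcal V^{s-1}.$$
If the image is zero, then every $v_i$ is zero and $v_\pi^Tb_i$ is the same for all $i$. Since $\sum_i\pi_ib_i=0$, this forces $v_\pi=0$. Both spaces have dimension $sk+s-1$, so the map is bijective. It depends on $m$ only through the scaling $v_\pi/m$, so it and its inverse have norm $O(m)$.

By Lemma 1, $v^TM_mv=0$ exactly when all $D_e$ vanish. This gives the dimension of the kernel. Every pair $\{i,j\}$ is joined in $\mathcal T$ by edges of length at most $C_{ij}$. By (5) and Theorem 1, $v^TM_mv$ is therefore within polynomial factors in $m$ of $\sum_{e\in\mathcal T}e^{-mC_e}\|D_e\|^2$. The Courant–Fischer theorem completes the proof. □

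*Remark 1* Part (b) forces $\epsilon\le C_*$ in the earlier bounds quoted in Sect. 1. Their exponent $\epsilon/2$ for the $\eta_i$ block is thus at most half of the true exponent $C_i$. Part (c) shows that $M_m$ is never positive definite in this setting, although Corollary 1(b, c) of Raim et al. (2017) takes this as a hypothesis.

So far $\theta$ has been fixed. The next theorem also covers small $m$ and poorly separated subpopulations. Its proof is in the Appendix.

**Theorem 2** *In an exponential family as above, let $\mathcal K\subset\Xi$ be compact and let $\pi_{\min}>0$. For all $m\ge1$, all distinct $\eta_1,\dots,\eta_s\in\mathcal K$ and all proportions $\pi_i\ge\pi_{\min}$,*
$$\rho_m\asymp(1+mC_*)^{1/2}e^{-mC_*}.$$
*The constants depend only on the family, $\mathcal K$, $s$ and $\pi_{\min}$. Along any sequence of such models, $\rho_m\to0$ if and only if $m\min_{i\ne j}|\eta_i-\eta_j|^2\to\infty$.*

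## 4 Convergence without moment conditions

We now drop both (S) and (T). Under $P_i$, the variable $\ell_{ij}$ takes values in $[-\infty,\infty)$. With $\ell^-=\max(-\ell,0)$, define for $y>0$
$$T_{ij}(y)=E_i\big[|u_i|^2;\ \ell_{ij}>y\big],\qquad G_{ij}(y)=E_i\min(1,\ell_{ij}^-/y).$$
The first function is the information carried by observations that point strongly to the wrong subpopulation. The second is positive, continuous and nonincreasing, and it satisfies $G_{ij}(y)\ge G_{ij}(1)/y$ for $y\ge1$. Also put
$$\Psi_{ij}(m)=E_i\big[|u_i(X_1)|^2\min\{1,\exp\ell_{ij}^{(m)}\}\big],\qquad k_{ij}(m)=\int\min(F_i,F_j)\big(1+|h_{ij}^{(m)}|^2\big).$$

**Lemma 3** *We have $\|M_m\|\asymp\sum_{i<j}k_{ij}(m)$. For some $c>0$,*
$$k_{ij}(m)=m\{\Psi_{ij}(m)+\Psi_{ji}(m)\}+O(e^{-cm}).$$

*Proof* Take traces in Lemma 1 and use $p_ip_j/(p_i+p_j)\asymp\min(F_i,F_j)$ to get the first claim.

For the second, expand $|h^{(m)}|^2$. The terms $|u_i(X_n)|^2$ and $|u_j(X_n)|^2$ give the main expression. In all other terms, bound $\min(F_i,F_j)$ by $\sqrt{F_iF_j}$. With $A=\int\sqrt{f_if_j}<1$, the remainder is at most
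$$A^m+2mA^{m-1}\int|u_i||u_j|\sqrt{f_if_j}+m^2A^{m-2}\Big(\int|h|\sqrt{f_if_j}\Big)^2$$
in absolute value. Both integrals are finite by the Cauchy–Schwarz inequality. □

**Proposition 2** *Fix an ordered pair $(i,j)$ and let $H(\epsilon)=E_i[|u_i|^2;\ G(\ell\vee2)<\epsilon]$. There is $c>0$ such that, for $n\ge1$,*

(a) $\Psi(n+1)\ge T(y)/2$ *whenever* $nG(y)\le1/2$;

(b) $\Psi(n+1)\le e\int_0^\infty e^{-x}H\big(x/(cn)\big)\,dx$.

*Proof* (a) Apply Markov's inequality to $\sum_{r=2}^{n+1}\min(1,\ell^-(X_r)/y)$. With probability at least $1/2$, we have $\sum_{r=2}^{n+1}\ell^-(X_r)<y$. This event is independent of $X_1$, and together with $\ell(X_1)>y$ it implies $\ell^{(n+1)}>0$.

(b) For $0<t\le1/2$, let $\chi_t(x)=1-t+te^x-e^{tx}$, which is nonnegative. Since $E_ie^\ell\le1$, we have $1-E_ie^{t\ell}\ge E_i\chi_t(\ell)$. For $x\in[0,\infty]$, concavity in $t$ gives $1-e^{-tx}\ge2t(1-e^{-x/2})$. Therefore
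$$\chi_t(-x)=1-e^{-tx}-t(1-e^{-x/2})(1+e^{-x/2})\ge\tfrac12(1-e^{-tx})(1-e^{-x/2}).$$
Two increasing functions of the same variable have nonnegative covariance, and $1-e^{-x}\ge\frac12\min(1,x)$. It follows that
$$1-E_ie^{t\ell}\ge cG(1/t),\qquad c=\tfrac14E_i(1-e^{-\ell^-/2})>0 .$$
Condition on $X_1$, choose $t=1/(\ell(X_1)\vee2)$, and use $\min(1,e^x)\le e^{tx}$. This gives
$$\Psi(n+1)\le e\,E_i\big[|u_i|^2e^{-cnG(\ell\vee2)}\big],$$
which is (b) by Fubini's theorem. □

**Theorem 3** *Under the standing assumptions alone, the following hold.*

(a) *$M_m=o(m)$. If $\widetilde{\mathcal I}_1$ is nonsingular, then $\rho_m\to0$.*

(b) *$\widetilde{\mathcal I}_m-\mathcal I_m\to0$ if and only if, for all $i\ne j$,*
$$T_{ij}(y)/G_{ij}(y)\to0\quad\text{as }y\to\infty.\tag{6}$$

*Proof* (a) With $A$ as in Lemma 3, we have $\Psi_{ij}(m)\le x^2A^m+E_i[|u_i|^2;|u_i|>x]$ for every $x>0$. Thus $\Psi_{ij}(m)\to0$, and $M_m=o(m)$. By Lemma 1, the proportions block of $M_m$ is exponentially small. The block form of $\widetilde{\mathcal I}_m$ then gives $\rho_m\le\operatorname{tr}(\widetilde{\mathcal I}_m^{-1}M_m)\to0$.

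(b) By Lemma 3, it suffices to show for each ordered pair that $m\Psi(m)\to0$ is equivalent to (6). Suppose first that $G$ is bounded away from zero. Then (6) holds because $T(y)\to0$. Also $H$ vanishes near zero, so $\Psi$ decays exponentially by Proposition 2(b). We may therefore assume that $G(y)\to0$.

If $m\Psi(m)\to0$, take $n=\lfloor1/(2G(y))\rfloor$ in Proposition 2(a). As $y\to\infty$,
$$T(y)/G(y)\le4(n+1)\Psi(n+1)\to0 .$$

Conversely, assume (6). For $0<\epsilon<G(2)$, choose $y_\epsilon$ with $G(y_\epsilon)=\epsilon$. As $\epsilon\downarrow0$ we have $y_\epsilon\to\infty$, so $H(\epsilon)\le T(y_\epsilon)=o(\epsilon)$. Since $H$ is bounded, $H(\epsilon)/\epsilon$ is bounded on $(0,\infty)$. Dominated convergence in Proposition 2(b) gives $n\Psi(n+1)\to0$. □

*Remark 2* If $P_i$ has finite Kullback–Leibler divergence relative to $P_j$, then $yG_{ij}(y)\to E_i\ell_{ij}^-\in(0,\infty)$. Condition (6) then reads $yT_{ij}(y)\to0$.

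In every case, (6) follows from $E_i[|u_i|^2\log^+|u_i|]<\infty$. Indeed, the inequality $xy\le x\log^+x+e^y$ then gives $E_i[|u_i|^2\ell_{ij}^+]<\infty$, so $T_{ij}(y)=o(1/y)$.

Heavy tails in the scores may also lower the exponent without preventing convergence. Under (S), define
$$C^\dagger_{ij}=\sup\big\{-\Lambda_{ij}(t):\ 0\le t\le1,\ E_i[|u_i|^2e^{t\ell_{ij}}]<\infty\big\}\in[0,C_{ij}].$$
The following result is proved in the Appendix.

**Theorem 4** *Under (S), $\ \limsup_{m\to\infty}m^{-1}\log\|M_m\|=-\min_{i\ne j}C_{ij}^\dagger$.*

## 5 Relationship to classification problem

Raim et al. (2017) showed that the optimal misclassification probability $P_{\rm err}=\int(p-\max_ip_i)$ obeys an upper bound like theirs for $M_m$. We can now compare the two quantities directly. The integrand lies between $\max_{i<j}\min(p_i,p_j)$ and $\sum_{i<j}\min(p_i,p_j)$, so
$$P_{\rm err}\asymp\sum_{i<j}\int\frac{p_ip_j}{p_i+p_j}.\tag{7}$$
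By Lemma 1, the proportions block of $M_m$ always has norm of order $P_{\rm err}$. Under (S), the change of measure in (3) and Lemma 4 recover the known order $P_{\rm err}\asymp m^{-1/2}e^{-mC_*}$.

For exponential families, Corollary 2, Theorem 2 and (9) below give
$$\|M_m\|\asymp m^2P_{\rm err},\qquad\rho_m\asymp(1+mC_*)P_{\rm err}.$$
The second relation is uniform in the sense of Theorem 2. No such relation holds for general families. In Example 4, $P_{\rm err}$ decays exponentially while $\|M_m\|$ can diverge.

## 6 Examples

*Example 1* (Normal Finite Mixture) Take $N(\mu_i,\Sigma)$ subpopulations with $\Sigma$ known and the means as parameters. A pair at Mahalanobis distance $\Delta$ has $a=1/2$, $C=\Delta^2/8$, $\sigma=\Delta$, $B=\tau=\pi$ and $\bar y=0$.

Scenario 1 in Example 2 of Raim et al. (2017) has $\mu_2=-\mu_1=(1,-1)$, unit variances, correlation $1/2$ and $\pi_1=1/4$. Here $\Delta=4$ and $\kappa=\log3$. With $g=(4,-4)$,
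$$\bar h=-\tfrac12(g,g,0),\qquad\beta=\tfrac1{16}(-g,g,0),\qquad d=(0,0,0,0,-\tfrac{16}3),\qquad V=\tfrac13(1,1,-1,-1,0)^{\otimes2}.$$
The table compares Frobenius norms from (1) with the numerically integrated values in their Table 1(a).

| $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Norm of $M_m$, as reported | 0.1419 | 0.0304 | 0.0060 | 0.0011 | 0.0002 |
| Norm of $L_m$ | 0.163 | 0.0336 | 0.0065 | 0.0012 | 0.0002 |

*Example 2* (Binomial Finite Mixture) Take Bernoulli subpopulations with success probabilities $t<1/2$ and $1-t$, in equal proportions. Then $a=1/2$, $\ell=\pm\sigma$ with $\sigma=\log\{(1-t)/t\}$, and $\delta=2\sigma$. The entry of $M_m$ for $\pi_1$ is asymptotic to
$$\frac{8\{4t(1-t)\}^{m/2}}{\sqrt{2\pi m}}\sum_{n\equiv m\ (\mathrm{mod}\ 2)}\operatorname{sech}(n\sigma/2).$$
As $t\to0$, the sum tends to one for even $m$ and to zero for odd $m$. The lattice correction in (1) therefore cannot be omitted.

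*Example 3* (Weibull Finite Mixture) Weibull laws share the support $(0,\infty)$, and their shape and scale scores have moments of all orders. Hence (S) and (T) hold, and Theorem 1 applies. This proves the convergence observed by simulation in Example 7 of Raim et al. (2017) and gives its exact rate.

*Example 4* (Divergence) Fix $\alpha>0$. Let $f_0$ be the density proportional to $(1+|x|)^{-3}\{\log(e+|x|)\}^{-1-\alpha}$, rescaled to have variance one. Consider
$$f(x\mid t)=f_0(x)(\cos t+x\sin t)^2,$$
a squared polynomial family of the kind used by Gallant and Nychka (1987). It is analytic in $t$, its members are mutually absolutely continuous, and its Fisher information equals $4$ everywhere.

Take two subpopulations with parameters $t_1=0$ and $t_2=\pi/2$. Then $|u_1|=2|x|$, $|u_2|=2/|x|$ and $\ell_{12}=2\log|x|$. Consequently,
$$T_{12}(y)\asymp y^{-\alpha},\qquad T_{21}(y)=O(e^{-y/2}),\qquad G_{12}(y)\asymp1/y .$$
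Proposition 2(a) gives $\Psi_{12}(m)\gtrsim m^{-\alpha}$. For both ordered pairs and small $\epsilon$, we have $H(\epsilon)\le T(G(1)/\epsilon)\lesssim\epsilon^\alpha$. Proposition 2(b) thus gives $\Psi_{12}(m)+\Psi_{21}(m)\lesssim m^{-\alpha}$. By Lemma 3,
$$\|\widetilde{\mathcal I}_m-\mathcal I_m\|\asymp m^{1-\alpha}.$$
The error vanishes only if $\alpha>1$, and it diverges if $\alpha<1$. The bound $o(m)$ in Theorem 3(a) cannot be replaced by any smaller power of $m$.

## 7 Conclusions

Under (S) and (T), the error of the complete data approximation is equivalent to the explicit matrix $L_m$. This matrix requires only expectations over a single observation, and it supplies the leading correction to both the FIM and its inverse. Without these conditions the relative error still vanishes, while the absolute error vanishes exactly when (6) holds.

Two problems remain open here. Theorem 2 gives the order of the error for merging subpopulations, but not its constant. Our arguments also rely on a finite set of labels and do not cover continuous mixing distributions.

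## 8 Appendix: additional results

For $r=0$, the next lemma is a smooth form of the classical local limit theorem (see Shepp 1964). We need weighted versions under second moments only, so we give the Fourier proof in full.

**Lemma 4** *Let $\ell$ and $z$ be real functions of one observation with $E\ell=Ez=E(z\ell)=0$, $E\ell^2=\sigma^2\in(0,\infty)$ and $Ez^2<\infty$. For independent and identically distributed observations, put $Y=\kappa+\ell^{(m)}$ and $N=m^{-1/2}z^{(m)}$. Define $\lambda_m$ as in Sect. 2. For every Schwartz function $g$ and $r=0,1,2$,*
$$\sigma\sqrt{2\pi m}\,E[g(Y)N^r]=c_r\int g\,d\lambda_m+o(1),\qquad(c_0,c_1,c_2)=(1,0,Ez^2).$$

*Proof* Let $\varphi_r(t)=E[z^re^{\mathrm it\ell}]$, $\varphi=\varphi_0$ and $\hat g(t)=\int g(y)e^{-\mathrm ity}dy$. Fourier inversion gives
$$E[g(Y)N^r]=\frac1{2\pi}\int\hat g(t)e^{\mathrm it\kappa}\Phi_r(t)\,dt,\tag{8}$$
where
$$\Phi_0=\varphi^m,\qquad\Phi_1=\sqrt m\,\varphi_1\varphi^{m-1},\qquad\Phi_2=\varphi_2\varphi^{m-1}+(m-1)\varphi_1^2\varphi^{m-2}.$$
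Since $Ez=0$, Cauchy–Schwarz gives $|\varphi_1|^2\le Ez^2(1-|\varphi|^2)$. Take $m\ge6$ and $n=\lfloor(m-2)/4\rfloor$, so that $m\le9n$. The inequality $n(1-x)x^n\le1$ on $[0,1]$ now yields $|\Phi_r|\lesssim|\varphi|^{2n}$.

Choose $\epsilon>0$ such that $|\varphi(t)|^2\le e^{-\sigma^2t^2/2}$ for $|t|\le\epsilon$. The function $q(t)=(1-|t|/\epsilon)_+$ has a nonnegative Fourier transform. Moreover, $|\varphi|^{2n}$ is the characteristic function of a random variable $W$. For every $x$, therefore,
$$\int|\varphi(t)|^{2n}q(t-x)\,dt=E[e^{\mathrm ixW}\hat q(W)]\le E\hat q(W)=\int|\varphi|^{2n}q\lesssim m^{-1/2}.$$
Thus the integrals of $\sqrt m\,|\Phi_r|$ over intervals of length $\epsilon$ are uniformly bounded. Since $\hat g$ decays rapidly, the contribution of $|t|>R$ to $\sqrt m$ times (8) tends to zero as $R\to\infty$, uniformly in $m$.

The set $\Gamma=\{t:|\varphi(t)|=1\}$ is $\{0\}$ in the nonlattice case and $(2\pi/\delta)\mathbb Z$ in the lattice case. Compact sets disjoint from $\Gamma$ contribute an exponentially small amount to (8). If $t_0\in\Gamma$, then $e^{\mathrm it_0\ell}=\varphi(t_0)$ almost surely, so $\Phi_r(t_0+t)=\varphi(t_0)^m\Phi_r(t)$.

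The orthogonality assumptions give $\varphi_1(t)=o(t)$ at zero. Hence $\Phi_r(t/\sqrt m)\to c_re^{-\sigma^2t^2/2}$. On $|t|\le\epsilon\sqrt m$, these functions are dominated by a multiple of $e^{-\sigma^2t^2/18}$. Integrating near each $t_0$ and then letting $R\to\infty$, we obtain
$$\sigma\sqrt{2\pi m}\,E[g(Y)N^r]=c_r\sum_{t_0\in\Gamma}\hat g(t_0)e^{\mathrm it_0\kappa}\varphi(t_0)^m+o(1).$$
In the nonlattice case the sum is $\hat g(0)=\int g\,d\lambda_m$. In the lattice case $\varphi(t_0)=e^{\mathrm it_0\ell_0}$, and Poisson summation identifies the sum with $\int g\,d\lambda_m$. □

The next proof uses the Berry–Esseen theorem (Feller 1971, Sect. XVI.5). For a sum of $m$ independent copies of a centered variable $X$, it bounds the uniform distance between the standardized distribution function and the normal one by $3E|X|^3/\{(EX^2)^{3/2}\sqrt m\}$.

*Proof (Theorem 2)* All constants in this proof are uniform as stated in the theorem. We may assume that $\mathcal K$ is convex. Choose $t_0>0$ so that the closed $t_0$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\Xi$. On $\mathcal K'$, the eigenvalues of $\psi''$ are bounded above and away from zero, and the third absolute moments of $U$ are bounded. In particular,
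$$v^T\widetilde{\mathcal I}_mv\asymp m\sum_i|v_i|^2+|v_\pi|^2 .$$

Let $\rho_{ij}=\max_{v\neq0}v^TK_{ij}v/v^T\widetilde{\mathcal I}_mv$. By Lemma 1, $\rho_m\asymp\max_{i<j}\rho_{ij}$. The function $(1+y)^{1/2}e^{-y}$ decreases on $y\ge0$, so it suffices to prove the estimate for each pair.

Fix a pair and put $\varepsilon=|\eta_j-\eta_i|$ and $x=1+m\varepsilon^2$. We have $\Lambda''\asymp\varepsilon^2$ on $[0,1]$. Taylor expansion at $a$ gives $C\asymp a^2\varepsilon^2\asymp(1-a)^2\varepsilon^2$. Hence $C\asymp\varepsilon^2$, and $\min(a,1-a)\ge a_0$ for some $a_0>0$. It follows that $\frac12e^{-|y|}\le w(y)\le e^{-a_0|y|}$.

Under any member $\eta\in\mathcal K'$, the sum $\ell^{(m)}$ has standard deviation of order $\varepsilon\sqrt m$, and its Berry–Esseen error is $O(m^{-1/2})$. As $\varepsilon$ is bounded, every unit interval has probability $O(x^{-1/2})$. Summing over unit intervals gives $E_\eta w(Y)\lesssim x^{-1/2}$.

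For a lower bound under $Q$, fix a large constant $R$. If $\sigma\sqrt m\le R/2$, Chebyshev's inequality gives $Q(|\ell^{(m)}|\le R)\ge3/4$. Otherwise Berry–Esseen bounds this probability below by $cR/(\sigma\sqrt m)-O(m^{-1/2})$, with constants free of $R$. Since $\sigma\asymp\varepsilon$ is bounded, a sufficiently large $R$ gives, in both cases,
$$Q(|\ell^{(m)}|\le R)\gtrsim x^{-1/2},\qquad E_Qw(Y)\asymp x^{-1/2}.\tag{9}$$

To bound $\rho_{ij}$ above, let $N=m^{-1/2}(U^{(m)}-m\mu_{ij})$. We have $1+|N|^2\lesssim\sum_be^{b^TN}$, where $b$ runs over $\pm t_0\mathbf e_1,\dots,\pm t_0\mathbf e_k$. For each such $b$,
$$E_Q[w(Y)e^{b^TN}]=E_Q[e^{b^TN}]\,E_{\eta_{ij}+b/\sqrt m}[w(Y)]\lesssim x^{-1/2},$$
because the first factor is bounded by Taylor's theorem for $\psi$. Also $|\mu_{ij}-\mu_i|+|\mu_{ij}-\mu_j|\lesssim\varepsilon$, so
$$\{v^T(S_j-S_i)\}^2\lesssim(v^T\widetilde{\mathcal I}_mv)\,x\,(1+|N|^2).$$
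Equation (3) now gives $\rho_{ij}\lesssim x^{1/2}e^{-mC}$.

For the lower bound, the choice $v=d_{ij}$ and (9) give $\rho_{ij}\gtrsim x^{-1/2}e^{-mC}$. This suffices when $x$ is below any fixed constant. For larger $x$, take $v_j=\eta_j-\eta_i$ and all other blocks zero. Then $v^T\widetilde{\mathcal I}_mv\asymp m\varepsilon^2$ and
$$v^T(S_j-S_i)=\ell^{(m)}-m\Lambda'(1),\qquad\Lambda'(1)\asymp\varepsilon^2 .$$
Once $x$ exceeds a suitable constant, this expression has absolute value of order $x$ on $\{|\ell^{(m)}|\le R\}$. By (3) and (9), $\rho_{ij}\gtrsim x^{1/2}e^{-mC}$. Finally, $x\asymp1+mC$. □

*Proof (Theorem 4)* By Cauchy–Schwarz and $\min(1,e^x)\le e^{tx}$ for $0\le t\le1$,
$$k_{ij}(m)\le e^{-mC_{ij}}+2m^2\{\Psi_{ij}(m)+\Psi_{ji}(m)\},\qquad\Psi_{ij}(m)\le E_i[|u_i|^2e^{t\ell_{ij}}]\,e^{(m-1)\Lambda_{ij}(t)} .$$
With Lemma 3, this proves the upper bound.

For the converse, suppose $\|M_m\|=O(e^{-cm})$ with $c>0$, and fix an ordered pair. We must show that $C^\dagger_{ij}\ge c$. Lemma 3 gives $k_{ij}(m)=O(e^{-cm})$. The change of measure in (3) and Lemma 4 give $\int\min(F_i,F_j)\asymp m^{-1/2}e^{-mC}$, so $c\le C$.

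The function $-\Lambda$ increases continuously from $0$ to $C$ on $[0,a]$. It therefore suffices to prove $E_i[|u_i|^2e^{t\ell}]<\infty$ whenever $0<t<a$ and $-\Lambda(t)<c$.

Fix such a $t$. Let $P^t$ have density $f_ie^{t\ell-\Lambda(t)}$, and put $g=-\Lambda'(t)>0$ and $\epsilon=2\min(t,1-t)$. Hölder's inequality, applied separately to $u_i$ and $u_j$, shows that $|h|^\epsilon$ is $P^t$-integrable. Thus $nP^t(|h|>n^{1/\epsilon})\to0$. Together with Chebyshev's inequality, this shows that the events
$$\mathcal B_n=\big\{|\ell^{(n)}+ng|\le n^{2/3},\ |h^{(n)}|\le n^{1+1/\epsilon}\big\}$$
have $P^t$-probability tending to one. Changing measure back gives
$$P_i(\mathcal B_n)\ge\exp\{n\Lambda(t)+tng-o(n)\}.$$

Let $y_n=ng+n^{2/3}$ and $m=n+1$. On $\mathcal B_n\cap\{\ell(X_m)>y_n\}$, we have $F_j\ge F_i$ and $|h(X_m)|^2\le2n^{2+2/\epsilon}(1+|h^{(m)}|^2)$. By independence,
$$E_i[|h|^2;\ \ell>y_n]\le\frac{2n^{2+2/\epsilon}k_{ij}(n+1)}{P_i(\mathcal B_n)}\le\exp\{-tng-(c+\Lambda(t))n+o(n)\}.$$
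Since $c+\Lambda(t)>0$, summing over the sets $\{y_n<\ell\le y_{n+1}\}$ gives $E_i[|h|^2e^{t\ell};\ell>y_{n_0}]<\infty$ for some $n_0$.

Finally, $|u_i|^2\le2|h|^2+2|u_j|^2$ and $E_i[|u_j|^2e^{t\ell};\ell>0]\le E_j|u_j|^2$. On $\{\ell\le y_{n_0}\}$, the factor $e^{t\ell}$ is bounded. Hence $E_i[|u_i|^2e^{t\ell}]<\infty$. □
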